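# On the inevitability of the limiting centre of mass

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum entropy changes its opinion of a cause on merely being told the conditional probabilities of a new, unobserved effect. This paper determines which inference processes avoid doing so. For linear knowledge bases, and likewise for polyhedral or closed convex ones, exactly one inference process satisfies Renaming and Obstinacy and ignores a new effect with a single parent and non-extreme conditional probabilities. It is the limiting centre of mass process $CM^\infty$. No continuity, prior or ordering of probability functions is assumed.

The characterization extends to non-linear knowledge bases having a solution of largest support, a class which includes every incomplete causal network. The three principles therefore determine the completion of such a network, and the filled-in values are all $1/2$ when none of the given values is 0 or 1. A companion theorem characterizes updating on linear constraints by inverse relative entropy.

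**Keywords:** Inference Processes, Causal Networks, Missing Information, Centre of Mass, Maximum Entropy.

## 1 Introduction

In [12] Paris showed that the maximum entropy (*maxent*) completion of a causal network with missing conditional probabilities need not be unique. He proposed using instead the limiting centre of mass process $CM^\infty$, which maximizes the sum of the logarithms of the probabilities of the possible atoms.

The two proposals have had very different foundations. By the theorem of Paris and Vencovská [13], extended to non-linear constraints in [15], maxent is the only inference process obeying a certain list of common sense principles. The case made for $CM^\infty$ rests on indifference between probability functions, and footnote 5 of [12] concedes that no argument from symmetry in its support is in sight.

The purpose of this paper is to provide such an argument. Its starting point is an objection to maxent discussed by Pearl [16, pp. 463-464] and Hunter [4]. Suppose that nothing is known about $p_1$, so that it receives probability $1/2$. We now learn that $p_1$ has an effect $p_2$, with $w(p_2|p_1)=1/2$ and $w(p_2|\neg p_1)$ very small. Although $p_2$ has not been observed, maxent raises the probability of $p_1$ to nearly $2/3$. The same mechanism, repeated along a chain of effects, drives the counter example in [12].

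We shall call the requirement that this should not happen *Irrelevant Effects*, and impose it only for an effect with one parent and conditional probabilities strictly between 0 and 1. Our main result, Theorem 1, says that on linear, polyhedral or closed convex knowledge bases

*Renaming, Obstinacy and Irrelevant Effects hold if and only if the process is $CM^\infty$.*

The first two principles are among those which characterize maxent. So anyone who keeps them, and accepts even this simplest instance of Pearl's objection, has no further choice.

Earlier responses to the objection have retained entropy and changed the way it is applied, typically by maximizing it in stages along a given causal order. See Lukasiewicz [7], Janzing [6] and Williamson [21], whose principle of causal irrelevance expresses the same intuition as ours. The processes considered here are given only the constraints. The properties of $CM^\infty$ have been studied in [11], [14] and by Hawes [3], and Jaeger [5] asked for formal principles capturing the intuitions behind centre of mass inference. Sums of logarithms also occur within the families obtained by Csiszár [1], who assumes continuity and locality, and by Trésor, van de Laar and de Vries [18], who work with orderings satisfying a locality axiom.

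The closest result known to us is Proposition 2.1 of Whitmeyer [20]. It concerns rules which choose from a finite list of strictly positive distributions $Q$, a true distribution $P$ being given. Four conditions are shown there to force the maximization of $\sum P\log Q$: a closed graph, a form of Obstinacy, the choice of $P$ against any single rival, and invariance under arbitrary additional observations on which the candidates agree. The last is a stronger relative of Irrelevant Effects.

Theorem 1 has to manage with much less. There is no $P$, the effect has only one parent, no continuity is assumed, and zero probabilities are allowed. Moreover a convex knowledge base cannot offer a choice between just two probability functions, so no ordering of them is available at the outset. Our method is to manufacture exact symmetries by adding effects. The idea of then placing a problem inside a symmetric one goes back to Nash's treatment of bargaining [9].

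After proving Theorem 1 we extend it to non-linear knowledge bases having a solution of largest support, and apply the result to causal networks. We then show that its hypotheses are needed, and finish with the corresponding theorem for updating a prior.

## 2 Background and Notation

We largely follow [11], [12]. For $n\ge1$ let $L_n$ be the propositional language with variables $p_1,\dots,p_n$. Its *atoms* are the $2^n$ sentences $\pm p_1\wedge\dots\wedge\pm p_n$. A probability function $w$ is identified with the vector $x$ of its values $x_\alpha=w(\alpha)$ on the atoms, and its *support* is the set of $\alpha$ with $x_\alpha>0$. A constraint $w(\phi|\theta)=b$ means $w(\phi\wedge\theta)=b\,w(\theta)$.

We identify a *knowledge base* with its set $V$ of solutions, a non-empty closed set of probability functions on some $L_n$. The usual Equivalence Principle is thus built in. Let $S(V)$ be the union of the supports of the members of $V$. We consider four classes of knowledge bases, each contained in the next:

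- *linear*, defined by linear equations with real coefficients;
- *polyhedral*, defined by finitely many weak linear inequalities;
- *convex*;
- *regular*, meaning that some member of $V$ has support $S(V)$.

An *inference process* $N$ on one of these classes assigns to each $V$ in the class a non-empty set $N(V)\subseteq V$. On the first three classes $N(V)$ is required to be a single point. On the regular class we require this only when $V$ is linear. We do not distinguish a point from its singleton.

For regular $V$ put

$$CM^\infty(V)=\text{the set of } x\in V \text{ maximizing } B(x)=\sum_{\alpha\in S(V)}\log x_\alpha .$$

For linear $V$ this is the limit of centres of mass as the language grows, by [14]. We use the formula as the definition throughout. Every maximizer has support $S(V)$, and for convex $V$ strict concavity makes it unique.

The $2^m$ atoms of $L_{n+m}$ which imply an atom $\alpha$ of $L_n$ will be called the *cells* of $\alpha$. A *kernel* $T$ on $L_n$ assigns, for some $m$, a strictly positive number $T(\beta)$ to each atom $\beta$ of $L_{n+m}$, these numbers summing to 1 over the cells of each $\alpha$. Put

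$$(x\otimes T)_\beta=x_\alpha T(\beta)\quad(\beta\text{ a cell of }\alpha),\qquad V\otimes T=\{x\otimes T\mid x\in V\}.$$

Thus $V\otimes T$ results from adding to $V$ the constraints $w(\beta|\alpha)=T(\beta)$. All four classes are closed under this operation. The principles are as follows.

**Renaming.** If $\sigma$ is a permutation of the atoms then $N(\sigma V)=\sigma N(V)$.

**Obstinacy.** If $V'\subseteq V$ are in the class and $N(V)\cap V'\neq\emptyset$ then $N(V')=N(V)\cap V'$.

**Irrelevant Effects.** Let $V$ be on $L_n$, let $i\le n$ and let $0<b,b'<1$. Suppose that for each atom $\alpha$ of $L_n$ we add the constraint

$$w(p_{n+1}|\alpha)=\begin{cases} b&\text{if }\alpha\models p_i,\\ b'&\text{if }\alpha\models\neg p_i.\end{cases}$$

Then the inferences about $L_n$ are unchanged. That is, for the corresponding kernel $T$,

$$N(V\otimes T)=N(V)\otimes T.\tag{1}$$

The added constraints are exactly those which a causal network associates with a new leaf $p_{n+1}$ whose only parent is $p_i$.

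**Theorem 1** *Let $N$ be an inference process on the linear, the polyhedral or the convex knowledge bases. Then $N$ satisfies Renaming, Obstinacy and Irrelevant Effects if and only if $N=CM^\infty$.*

That $CM^\infty$ satisfies the principles is easy, on all four classes. Renaming is clear. If $V'\subseteq V$ meets $CM^\infty(V)$ then $S(V')=S(V)$, so the same function is maximized on both sets and Obstinacy follows. Finally $B(x\otimes T)=2^mB(x)+\text{constant}$, which gives (1). The next two sections prove the converse.

## From one parent to many

**Lemma 2** *If an inference process on any of the four classes satisfies Renaming and Irrelevant Effects then (1) holds for every kernel $T$.*

**Proof.** Given $V$ on $L_n$, write $[T]$ for the restriction of $N(V\otimes T)$ to $L_n$. We must show that $[T]=N(V)$. By Renaming, $[T]$ is unchanged if the values of $T$ are permuted among the cells of each atom. For kernels $T,T'$ on $L_n$ let $TT'$ be the kernel which adds the variables of $T$ and then those of $T'$, independently given the atom of $L_n$.

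For a set $C$ of atoms let $T_{C,b}$ add one variable, with conditional probability $b$ on $C$ and $1/2$ off $C$. Call $|C|/2^n$ the *density* of $C$. Let $P(k)$ be the statement that (1) holds for $T_{C,b}$ whenever $C$ has density $2^{-k}$, for all $n$, $V$ and $0<b<1$. A set of density $1/2$ can be renamed as the set of atoms implying $p_1$, so $P(1)$ holds.

We first show that

$$[T_{C,b}]=[T_{C',b}]\quad\text{whenever } |C|=|C'|.\tag{2}$$

Choose a set $F$ of $2^{n-1}-|C\setminus C'|$ atoms outside the symmetric difference of $C$ and $C'$. Then $D=(C'\setminus C)\cup F$ and $D'=(C\setminus C')\cup F$ have density $1/2$, and each atom lies in as many of $C,D$ as of $C',D'$. So $P(1)$ and Renaming give

$$[T_{C,b}]=[T_{C,b}T_{D,b}]=[T_{C',b}T_{D',b}]=[T_{C',b}].$$

Now assume $P(k)$, let $C'$ have density $2^{-k-1}$, and take any $C$ of density $2^{-k}$. Choose $t\in(0,1)$ so that, with $d=t^2+(1-t)^2$, we have $b=t^2/d$. Let $R$ be the kernel which first adds $p_{n+1}$ according to $T_{C,d}$, and then adds $p_{n+2}$ with conditional probability $b$ on the atoms $\alpha\wedge p_{n+1}$, $\alpha\in C$, and $1/2$ on the others. On the cells of $\alpha\in C$ its values are

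$$db=t^2,\qquad d(1-b)=(1-t)^2,\qquad (1-d)/2=t(1-t)\ \text{ (twice)},$$

and elsewhere they are $1/4$. Up to order these are the values of $T_{C,t}T_{C,t}$. [This is von Neumann's device [10] for getting a fair coin from two tosses of a biased one.] Hence

$$[T_{C',b}]=[T_{C',b}T_{C,d}]=[T_{C,d}T_{C',b}]=[R]=[T_{C,t}T_{C,t}]=N(V).$$

The first and last equalities use $P(k)$, and the second and fourth use Renaming. The third is (2) for the knowledge base $V\otimes T_{C,d}$, since $C'$ has $2|C'|=|C|$ cells in $L_{n+1}$. This proves $P(k+1)$.

Next let $T$ add one variable with arbitrary conditional probabilities $b_\alpha\in(0,1)$. Up to order within each atom, $\prod_\alpha T_{\{\alpha\},b_\alpha}$ has the same values as $T$ followed by $2^n-1$ fair coins. The factors of the product can be removed by $P(n)$ and the coins by $P(1)$, so $[T]=N(V)$. A general kernel is obtained by adding its variables one at a time. ■

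## Characterizing limiting centre of mass

Throughout this section $N$ satisfies the three principles on one of the classes of Theorem 1.

**Lemma 3** *Let $V$ be on $L_n$ and let $W$ consist of all probability functions on $L_{n+m}$ whose restriction lies in $V$. Then $N(W)$ is obtained from $N(V)$ by dividing the probability of each atom equally among its cells.*

**Proof.** Let $T$ be the constant kernel $2^{-m}$. Permuting the cells of an atom leaves $W$ fixed, so $N(W)\in V\otimes T\subseteq W$ by Renaming. By Obstinacy and Lemma 2, $N(W)=N(V\otimes T)=N(V)\otimes T$. ■

The next lemma turns an arithmetic condition into a symmetry. Call a subspace of $\mathbb R^S$ *rational* if it has a basis of rational vectors, and write $\mathbf 1$ for the vector of ones.

**Lemma 4** *Let $x=N(W)$, and let $y\in W$ have support $S$ containing the support of $x$. Put $s_\alpha=x_\alpha/y_\alpha-1$ for $\alpha\in S$. If some rational subspace $E$ of $\mathbb R^S$ contains $y$ and $\mathbf 1$ and is orthogonal to $s$, then $x=y$.*

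**Proof.** Take a basis of $E$ whose members are close to $y$ and have mean $y$. Perturbing it to a rational basis and clearing denominators gives a basis $k^1,\dots,k^d$ of strictly positive integer vectors in which all the coefficients of $y$ are strictly positive.

Let $M=2^m$ exceed every coordinate of $k^1+\dots+k^d$, and put $k^0=M\mathbf 1-k^1-\dots-k^d\in E$. For small $\lambda_0>0$ the coefficients of $y-\lambda_0k^0$ are still strictly positive. Thus

$$y=\sum_{\nu=0}^d\lambda_\nu k^\nu,\qquad M\mathbf 1=\sum_{\nu=0}^d k^\nu,\qquad\text{all }\lambda_\nu>0 .$$

For $\alpha\in S$ give $k^\nu_\alpha$ of its $M$ cells the label $\nu$, and set $T(\beta)=\lambda_\nu/y_\alpha$ on those cells. On the cells of other atoms set $T(\beta)=1/M$. The displayed equations show that this defines a kernel.

Let $G_\nu$ be the set of all cells labelled $\nu$. Then $y\otimes T$ has the constant value $\lambda_\nu$ on $G_\nu$. Since $k^\nu\perp s$, the probability which $x\otimes T$ gives to $G_\nu$ is

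$$\lambda_\nu\sum_{\alpha\in S}k^\nu_\alpha(1+s_\alpha)=\lambda_\nu|G_\nu|.$$

So both functions belong to the linear knowledge base $Z$ defined by

$$w\Big(\bigvee G_\nu\Big)=\lambda_\nu|G_\nu|,\qquad \nu=0,\dots,d.$$

The right hand sides sum to 1, and $Z$ is invariant under permutations within each $G_\nu$. Hence $N(Z)=y\otimes T$ by Renaming. On the other hand $N(W\otimes T)=x\otimes T$ by Lemma 2. Both points lie in $Z\cap(W\otimes T)$, so by Obstinacy each is the value of $N$ on that set. Therefore $x=y$. ■

For a typical pair $x,y$ the numbers $s_\alpha$ satisfy too few rational relations for Lemma 4 to apply, and without continuity we cannot approximate. The remaining step is to enlarge the language so that the required relations hold exactly.

**Proof of Theorem 1.** Suppose that $x=N(V)$ differs from $x^*=CM^\infty(V)$. Let $S=S(V)$, let $z=(x+x^*)/2\in V$, and put $h_\alpha=x_\alpha/z_\alpha$ for $\alpha\in S$. Notice that $z$ has support $S$, though $x$ need not.

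*Step 1: choice of constants.* The function $t\mapsto B((1-t)x+tx^*)$ is strictly concave on $(0,1]$ and greatest at $t=1$. Its derivative at $1/2$, which is $2\sum_{\alpha\in S}(1-h_\alpha)$, is therefore positive. So the mean $\eta$ of the $h_\alpha$ satisfies $0<\eta<1$.

Choose a dyadic rational $\delta\in(0,1)$ with $\delta^2$ slightly larger than $(1-\eta)/(1+\eta)$, so that

$$(1+\delta^2)\,\eta<1<\frac{(1+\delta^2)\,\eta}{1-\delta^2}.\tag{3}$$

By (3) there are numbers $c_\alpha$, $\alpha\in S$, such that

$$c_\alpha=0\ \text{ if }h_\alpha=0,\qquad h_\alpha<c_\alpha<\frac{h_\alpha}{1-\delta^2}\ \text{ otherwise,}\tag{4}$$

$$\sum_{\alpha\in S}\big((1+\delta^2)c_\alpha-1\big)=0.\tag{5}$$

Since the inequalities are strict and the equations rational, we may take the $c_\alpha$ to be rational. By (4) there are $\tau_\alpha\in[0,\delta)$ with

$$c_\alpha(1-\tau_\alpha^2)=h_\alpha.\tag{6}$$

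Here we take $\tau_\alpha=0$ if $h_\alpha=0$. We also put $\tau_\alpha=0$ for $\alpha\notin S$.

*Step 2: enlarging the language.* Add one variable, whose truth value we write as $e=\pm1$, by means of the kernel

$$T(\alpha,e)=\tfrac12(1+e\tau_\alpha/\delta).$$

Choose $M=2^m$ so that $M(1\pm\delta)/2$ are integers. Let $W$ consist of all probability functions on $L_{n+1+m}$ whose restriction lies in $V\otimes T$. By Lemmas 2 and 3, $x'=N(W)$ has value $x_\alpha T(\alpha,e)/M$ on each of the $M$ cells of $(\alpha,e)$.

For $\alpha\in S$ label the cells of $(\alpha,e)$ with signs $f=\pm1$, giving the label $f$ to $M(1+ef\delta)/2$ of them. On a cell $\beta$ of type $(\alpha,e,f)$ put

$$y'_\beta=\frac{z_\alpha T(\alpha,e)}{M}\cdot\frac{1-f\tau_\alpha}{1+ef\delta},$$

and let $y'$ vanish on the cells of atoms outside $S$. The values of $y'$ on the cells of $(\alpha,e)$ sum to $z_\alpha T(\alpha,e)$. So $y'$ restricts to $z\otimes T$, and $y'\in W$. Its support $S'$ consists of all cells of atoms in $S$, and contains the support of $x'$.

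By (6), on a cell of type $(\alpha,e,f)$,

$$s_\beta:=\frac{x'_\beta}{y'_\beta}-1=c_\alpha(1+ef\delta)(1+f\tau_\alpha)-1=\big(c_\alpha(1+ef\delta)-1\big)+c_\alpha\tau_\alpha(f+e\delta).$$

Thus

$$s=g+\sum_{\alpha\in S}c_\alpha\tau_\alpha\,g^\alpha,\tag{7}$$

where $g$ has value $c_\alpha(1+ef\delta)-1$ on cells of type $(\alpha,e,f)$, while $g^\alpha$ has value $f+e\delta$ on the cells of $\alpha$ and vanishes elsewhere. The vectors $g$ and $g^\alpha$ are rational. So their common orthogonal complement $E$ in $\mathbb R^{S'}$ is a rational subspace, and it is orthogonal to $s$.

We check that $\mathbf 1$ and $y'$ lie in $E$. Summing over $e,f=\pm1$, and using (5) in the second line,

$$\begin{aligned}
\mathbf 1\cdot g^\alpha&=\frac M2\sum_{e,f}(1+ef\delta)(f+e\delta)=0,\\
\mathbf 1\cdot g&=2M\sum_{\alpha\in S}\big((1+\delta^2)c_\alpha-1\big)=0,\\
y'\cdot g^\alpha&=\frac{z_\alpha}4\sum_{e,f}(1+e\tau_\alpha/\delta)(1-f\tau_\alpha)(f+e\delta)=z_\alpha(-\tau_\alpha+\tau_\alpha)=0 .
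\end{aligned}$$

Also $y'\cdot s=\sum_{\beta\in S'}(x'_\beta-y'_\beta)=0$, whence $y'\cdot g=0$ by (7).

Lemma 4 now gives $x'=y'$. Restricting to $L_n$ we obtain $x=z$, a contradiction. ■

## Non-linear knowledge bases

The solution set of an incomplete causal network need not be convex, so we next pass to regular knowledge bases, where ties may occur. The key fact is that two probability functions with the same support and the same product of non-zero values become renamings of each other once suitable effects are added. [For a result of a similar flavour about Shannon entropy, using a different kind of extension, see Müller and Pastena [8].]

**Lemma 5** *Let $x,y$ have the same support $S$, with $\prod_{\alpha\in S}x_\alpha=\prod_{\alpha\in S}y_\alpha$. Then there are a kernel $T$, and a permutation $\sigma$ of the set of all cells of atoms in $S$, such that $\sigma(x\otimes T)=y\otimes T$.*

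**Proof.** We may assume $x\ne y$. Put $r_\alpha=y_\alpha/x_\alpha$, so that $\prod r_\alpha=1$. Call $\alpha$ *falling*, *level* or *rising* according as $r_\alpha<1$, $r_\alpha=1$ or $r_\alpha>1$. Both falling and rising atoms exist. The vector $x$ lies in the relative interior of the cone

$$\Gamma=\Big\{u\in\mathbb R^S\ \Big|\ u\ge0,\ \sum_\alpha(r_\alpha-1)u_\alpha=0\Big\}.$$

This cone is generated by the unit vectors $\mathbf e_\alpha$ with $\alpha$ level, together with the vectors

$$\frac{\mathbf e_\alpha}{1-r_\alpha}+\frac{\mathbf e_\gamma}{r_\gamma-1},\qquad\alpha\text{ falling},\ \gamma\text{ rising}.\tag{8}$$

By a *word of order $k$* we mean a sequence $\omega=\alpha_1\dots\alpha_\ell$ in which every member of $S$ occurs exactly $k$ times. Put $a_1=1$ and $a_{j+1}=a_jr_{\alpha_j}$, so that $a_{\ell+1}=1$, and let

$$u(\omega)=\sum_{j=1}^{\ell} a_j\mathbf e_{\alpha_j}.$$

Since $\sum_j(r_{\alpha_j}-1)a_j=a_{\ell+1}-a_1=0$, we have $u(\omega)\in\Gamma$.

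We claim that the convex cone generated by the $u(\omega)$ is dense in $\Gamma$. To approximate (8), list the falling letters, then the level ones, then the rising ones, beginning with the $k$ copies of $\alpha$ and ending with the $k$ copies of $\gamma$. The first and last blocks contribute geometric sums which tend to the two terms of (8) as $k\to\infty$. There are fewer than $k|S|$ other terms, each at most $\max(r_\alpha^k,r_\gamma^{-k})$, so their total tends to 0.

For level $\alpha$, list the $k$ copies of $\alpha$ first, followed by the falling, the remaining level and the rising letters. Then $u(\omega)_\alpha=k$, while the other coordinates stay bounded by the same geometric estimates. So $u(\omega)/k\to\mathbf e_\alpha$, and the claim follows.

A convex set in $\mathbb R^S$ has the same relative interior as its closure [17, Theorem 6.3]. Hence every strictly positive vector in $\Gamma$ is a finite positive combination of vectors $u(\omega)$. Apply this to $x-\epsilon u(\omega_0)$, where $\omega_0$ has order 1 and $\epsilon>0$ is small. We obtain

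$$x=\sum_\nu\lambda_\nu u(\omega_\nu),\qquad\lambda_\nu>0,$$

with $\omega_0$ among the words. By splitting its term into several equal terms we can make the sum of the orders a power $2^m$ of 2.

Each $\alpha\in S$ now occurs $2^m$ times in this list of words. Identify these occurrences with the cells of $\alpha$. For the occurrence at position $j$ of $\omega_\nu$ put $T=\lambda_\nu a_j/x_\alpha$, where $a_j$ is computed in $\omega_\nu$. This is a kernel. On that cell $x\otimes T$ has value $\lambda_\nu a_j$ and $y\otimes T$ has value $\lambda_\nu a_{j+1}$. Shifting each word cyclically by one place gives $\sigma$. ■

**Theorem 6** *An inference process $N$ on the regular knowledge bases, single valued on the linear ones, satisfies Renaming, Obstinacy and Irrelevant Effects if and only if $N(V)=CM^\infty(V)$ for every regular $V$.*

**Proof.** Assume the principles. Let $x$ have support $S$, let $y$ have support contained in $S$, and compute $B$ over $S$. We determine $N(\{x,y\})$ when $B(x)\ge B(y)$.

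First suppose that $B(x)=B(y)$, and take $T,\sigma$ from Lemma 5. The orbit $Z$ of $x\otimes T$ under the powers of $\sigma$ is a finite regular knowledge base containing $y\otimes T$. By Renaming $N(Z)=Z$. Obstinacy and Lemma 2 then give

$$N(\{x,y\})=\{x,y\}.\tag{9}$$

Now suppose that $B(x)>B(y)$. We shall show that

$$N(\{x,y\})=\{x\}.\tag{10}$$

Adding a fair coin if necessary, we may assume $|S|\ge3$. We first find $x'$ with $B(x')=B(x)$ which maximizes $B$ on the line through $y$ and $x'$. Let $u$ be uniform on $S$. If $x=u$ take $x'=u$.

Otherwise the level set of $B$ through $x$ is the boundary of a compact convex set of dimension $|S|-1\ge2$ having $u$ in its relative interior, and so is connected. On it consider the continuous function

$$z\mapsto\sum_{\alpha\in S}(z_\alpha-y_\alpha)/z_\alpha,$$

the derivative of $B$ at $z$ in the direction $z-y$. The ray from $y$ through $u$ meets the level set once before $u$, where this function is positive, and once after $u$, where it is negative. So the function has a zero $x'$, which is as required by concavity.

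Theorem 1, applied to the line through $y$ and $x'$, gives $N(\{x',y\})=\{x'\}$ by Obstinacy. By Obstinacy again $y\notin N(\{x,x',y\})$. Hence $N(\{x,x',y\})=N(\{x,x'\})$, which is $\{x,x'\}$ by (9). One more application of Obstinacy gives (10).

Finally let $V$ be regular, $x\in CM^\infty(V)$ and $y\in N(V)$. Then $N(\{x,y\})=N(V)\cap\{x,y\}$, and this set contains $y$. By (10), $B(y)=B(x)$, so $y\in CM^\infty(V)$. By (9), $x\in N(V)$. ■

## Filling-in using the three principles

An *incomplete causal network* on $L_n$ specifies for each $p_i$ a set of parents among $p_1,\dots,p_{i-1}$. It also specifies some of the entries $w(p_i|\gamma)$, where $\gamma$ ranges over the conjunctions deciding those parents. Its knowledge base $V$ consists of the probability functions obtained from the usual product formula as the missing entries range over $[0,1]$.

The set $S=S(V)$ consists of the atoms not excluded by a given entry equal to 0 or 1. Any choice of the missing entries in $(0,1)$ produces support $S$, so $V$ is regular.

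**Corollary 7** *Let $N$ be as in Theorem 6 and satisfy the three principles. For every incomplete causal network $N(V)$ is a single probability function, obtained by giving each missing entry the value*

$$w(p_i|\gamma)=\frac{|\{\alpha\in S\mid\alpha\models\gamma\wedge p_i\}|}{|\{\alpha\in S\mid\alpha\models\gamma\}|}.\tag{11}$$

*An entry for which the denominator vanishes has no influence on the probability function. If no given entry is 0 or 1 then every missing entry receives the value $1/2$.*

**Proof.** By the product formula $B$ is a constant plus a sum, over the missing entries $\theta=w(p_i|\gamma)$, of terms $n_1\log\theta+n_0\log(1-\theta)$. Here $n_1$ and $n_0$ count the atoms of $S$ implying $\gamma\wedge p_i$ and $\gamma\wedge\neg p_i$ respectively. If $n_0+n_1>0$ the term has its unique maximum at (11). If not, the entry occurs only in the products for atoms outside $S$. When no given entry is extreme, $S$ contains every atom and $n_0=n_1$. ■

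The computation of the value $1/2$ is due to Paris [12]. Notice however that the proviso about extreme entries, which is not made there, is needed. If $w(p_2|p_1)=1/2$, $w(p_2|\neg p_1)=1$ and $w(p_1)$ is missing, then (11) gives $w(p_1)=2/3$. For the inverted tree in [12] on which maxent is not unique, (11) does give $w(p_1)=w(p_2)=1/2$.

## The need for the hypotheses

None of the three principles can be omitted from Theorem 1.

- Maxent satisfies Renaming and Obstinacy.
- Let $\pi$ make the variables independent, each with probability $1/3$. Maximizing $\sum_{\alpha\in S(V)}\pi(\alpha)\log x_\alpha$ satisfies Obstinacy and Irrelevant Effects.
- The ordinary centre of mass of $V$ satisfies Renaming and Irrelevant Effects, because $x\mapsto x\otimes T$ is affine and injective. It differs from $CM^\infty$, since it gives $w(p_1)=1/2$ in the two vertex example above.

Nor can extreme values of $b,b'$ be admitted in Irrelevant Effects. The solutions of that two vertex example are the vectors $(t/2,t/2,1-t,0)$. Renaming selects $(1/3,1/3,1/3,0)$ from the set of all probability functions vanishing on the last atom, so Obstinacy forces $w(p_1)=2/3$. Before the effect was added, Renaming forced $w(p_1)=1/2$.

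Regularity cannot be dropped from Theorem 6, since on the class of all closed sets no process which is single valued on linear knowledge bases satisfies the principles. Indeed by Renaming $N$ would select both members of $\{(1,0),(0,1)\}$. Let

$$x=(\tfrac12,\tfrac12,0,0),\qquad y=(\tfrac13,\tfrac23,0,0),\qquad z=(0,0,\tfrac13,\tfrac23).$$

By Irrelevant Effects $N$ would select both members of $\{x,z\}$ and both members of $\{y,z\}$. By Obstinacy it would select all of $\{x,y,z\}$, and hence both of $\{x,y\}$. But Renaming selects only $x$ from the line through $x$ and $y$, contradicting Obstinacy.

Theorem 1 also shows that meeting Pearl's objection has an unavoidable price.

**Corollary 8** *No inference process on the linear knowledge bases satisfies Renaming, Obstinacy and Irrelevant Effects and also makes $p_1,p_2$ independent when given only $w(p_1)=w(p_2)=1/3$.*

**Proof.** The solutions are $(t,\frac13-t,\frac13-t,\frac13+t)$, and independence means $t=1/9$. There the derivative of $B$ is $9-9+9/4\neq0$. ■

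So under these principles the independence constraints of a causal network have to be stated as part of the knowledge. They cannot in general be left for the inference process to supply, as they can for maxent in the case of trees [12, Corollary 2].

## Updating a prior

The analogue of Pearl's objection for updating is van Fraassen's Judy Benjamin problem [19]. There, minimizing relative entropy on learning a conditional probability changes the probability of the condition. Douven and Romeijn [2] observed that minimizing *inverse* relative entropy does not. Our argument shows that for an obstinate rule on linear constraints, a general form of this property leaves no alternative.

In this section the atoms form an arbitrary finite set $\Omega$. An *updating rule* assigns a point $U(v,V)\in V$ to each strictly positive prior $v$ and linear knowledge base $V$ on each such $\Omega$. Given a surjection $\Omega'\to\Omega$, the cells of an atom are its preimages, and kernels are defined as before.

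**Refinement.** For every surjection $\Omega'\to\Omega$, every strictly positive prior $v'$ on $\Omega'$ with image $v$, and every kernel $T$,

$$U(v',V\otimes T)=U(v,V)\otimes T.$$

In words, learning non-zero conditional probabilities within the members of a partition does not affect the conclusions about the partition itself.

**Theorem 9** *An updating rule satisfies Refinement, and Obstinacy for each fixed prior, if and only if $U(v,V)$ is always the point of $V$ minimizing*

$$\sum_{\alpha\in S(V)}v_\alpha\log(v_\alpha/x_\alpha).$$

**Proof.** The stated rule satisfies both principles, for the same reasons as $CM^\infty$ does. Conversely assume the principles. Refinement for bijections gives Renaming for permutations which preserve the prior, and Refinement itself replaces Lemma 2. So Lemma 3 holds, with the same proof, when the prior of each atom is divided equally among its cells.

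Lemma 4 holds with the restriction $v_S$ of $v$ to $S$ in place of $\mathbf 1$. To see this, choose bases of $E$ as in its proof, one for $y$ and one for $v_S$, and let the $k^\nu$ list the members of both. By subtracting small multiples of the members of the other basis we can write

$$y=\sum_\nu\lambda_\nu k^\nu,\qquad v_S=\sum_\nu\mu_\nu k^\nu,\qquad\text{all }\lambda_\nu,\mu_\nu>0.$$

Split each $\alpha\in S$ into $k^\nu_\alpha$ cells labelled $\nu$, for each $\nu$, leaving the other atoms unsplit. Give each such cell prior $\mu_\nu$ and kernel value $\lambda_\nu/y_\alpha$. Permutations within each $G_\nu$ preserve this prior, and the rest of the proof is unchanged.

Now suppose that $x=U(v,V)$ is not the minimizer $x^*$, and define $S$, $z$ and $h_\alpha$ as in the proof of Theorem 1. The same concavity argument shows that $\eta=\sum_Sv_\alpha h_\alpha/\sum_Sv_\alpha$ lies in $(0,1)$. Choose a dyadic $\delta$ satisfying (3). We need rational $c_\alpha$ satisfying (4) and, in place of (5),

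$$\sum_{\alpha\in S}v_\alpha\big((1+\delta^2)c_\alpha-1\big)=0.\tag{12}$$

Since $v$ may be irrational this takes a preliminary refinement. By (3) there are rational vectors $c'$ and $c''$ satisfying (4) which make the left side of (12) negative and positive respectively. Choose $\lambda\in(0,1)$ so that $\lambda c'+(1-\lambda)c''$ makes it zero. Split every atom into two cells, with shares $\lambda$ and $1-\lambda$ of its prior and with kernel values $1/2$.

By Refinement we may replace $V,x,z$ by their images, and the ratios $h_\alpha$ are inherited by the cells. Using $c'$ on the first cells and $c''$ on the second gives a rational solution of (4) and (12).

Now carry out Step 2, dividing the prior of each $\alpha$ equally among its $2M$ new cells. The new prior is constant on the cells of each $\alpha$, so its restriction to $S'$ is orthogonal to each $g^\alpha$. It is orthogonal to $g$ by (12). The calculations for $y'$ are unchanged. The modified Lemma 4 gives $x=z$, a contradiction. ■

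## Conclusion

We have shown that on linear, polyhedral, convex and regular knowledge bases, $CM^\infty$ is the only inference process which satisfies Renaming and Obstinacy and is unmoved by a new effect with one parent and non-extreme conditional probabilities. It therefore has a justification of the same kind as that given for maxent in [13], and one which makes no appeal to a uniform distribution over probability functions.

For an incomplete causal network these principles single out one completion, given by (11). They also show what is at stake in choosing between the two methods. Given Renaming and Obstinacy, one may have independence by default or the irrelevance of unobserved effects, but not both, and the second is available in only one way.
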